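\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\asko}{\texttt{ASkotch}}
\newcommand{\sko}{\texttt{Skotch}}
\newcommand{\nys}{Nystr\"om}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\bigO}{\mathcal O}
\newcommand{\bigOt}{\tilde{\mathcal O}}
\newcommand{\Kbb}{K_{\B\B}}
\newcommand{\Rbb}{R_{\B\B}}
\newcommand{\Knys}{\hat K_{\B\B}}
\newcommand{\ws}{w_\star}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{ASkotch with a Splash of Water: Sharp Rates for Damped\\ Sketch-and-Project in Kernel Ridge Regression}
\author{Claude}
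\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full kernel ridge regression leads to a dense $n\times n$ system $(K+\lambda I)w=y$ that is often too large to store.
The solver \asko{} of Rathore, Frangella, Yang, Derezi\'nski and Udell reads $b$ rows per iteration and preconditions them by a low-rank \nys{} approximation with damping $\rho\ge\lambda$.
Their convergence theorem requires $b\gtrsim k\log^3 n$, where $k$ bounds the effective dimension of $K$, and gives $\max\{\sqrt{\rho/\lambda}\,n/k,\ (\rho/\lambda)\sqrt{n/k}\}$ iterations per digit of accuracy.
We reduce this to $\max\{n/b,\sqrt{\rho n/(\lambda b)}\}$, using blocks of size $b\gtrsim k\log k$ and a smaller \nys{} rank.
The gain is a factor of at least $\sqrt{\rho/\lambda}$ in both regimes, and damping up to $\rho=\lambda n/b$ does not affect the order of the rate.
We sample coordinates independently, choose new momentum parameters, and scale the damping by the sampling probabilities; the scaling changes nothing under uniform sampling.
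The new rate is optimal for this iteration on every kernel matrix with effective dimension at most $k$, and the blocksize is optimal in the worst case.
An extension to blocks smaller than the effective dimension gives a solver with $\bigOt(n+b^2)$ memory whose time bound can be polynomially smaller than that of CD++, which stores the whole matrix.
\end{abstract}

\section{Introduction}

Given a psd kernel matrix $K\in\R^{n\times n}$, targets $y$ and a ridge parameter $\lambda>0$, full kernel ridge regression (KRR) asks for the solution of
\begin{equation}\label{eq:krr}
K_\lambda\ws=y,\qquad K_\lambda:=K+\lambda I .
\end{equation}
For large $n$ one can evaluate entries of $K$, but one cannot keep $K$, or even a tall low-rank factor of it, in memory.
\citet{rathore2024} designed \asko{} for this situation.
Each iteration reads a random block of $b$ rows, replaces the corresponding diagonal block by a rank-$r$ \nys{} approximation plus a damping term $\rho I$, and takes a step with Nesterov momentum.
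More damping permits a lower rank.
The question is how many iterations it costs.

The main theorem of \citet[Section 6]{rathore2024} gives the following answer.
Let $d^s(K)=\Tr(K(K+sI)^{-1})$ and $k\ge 2d^\lambda(K)$.
If blocks of size $b=\Omega(k\log^3n)$ are drawn by approximate ridge leverage scores, and the rank is as in Table~\ref{tab:rates}, then relative error $\epsilon$ is reached after
\begin{equation}\label{eq:old}
\bigO\left(\sqrt{\frac\rho\lambda}\cdot\max\left\{\frac nk,\ \sqrt{\frac\rho\lambda\,\frac nk}\right\}\log\frac1\epsilon\right)
\end{equation}
iterations.
According to this bound, every increase in damping slows the method down.

We show that the leading factor $\sqrt{\rho/\lambda}$ can be removed.
With blocks of size $b=\Omega(k\log k)$, the iteration count is
\begin{equation}\label{eq:new}
\bigO\left(\max\left\{\frac nb,\ \sqrt{\frac\rho\lambda\,\frac nb}\right\}\log\frac{2\rho}{\lambda\epsilon}\right),
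\end{equation}
and the factor in front of the logarithm cannot be improved.
At $\rho=\lambda n/b$, the method still gains a digit every $\bigO(1)$ passes through $K$, where \eqref{eq:old} allows at least $\sqrt{n/b}$ passes.
The rank needs only to be of order $d^{\rho n/b}(K)$, the effective dimension at a ridge $n/b$ times larger than the damping.
Section~\ref{sec:alg} lists how our configuration of \asko{} differs from the one behind \eqref{eq:old}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
 & \citet{rathore2024} & Theorem~\ref{thm:main} & Tight?\\ \hline
Blocksize & $k\log^3n$ & $k\log k$ & Proposition~\ref{prop:block}\\
\nys{} rank & $d_b\log(d_b/\delta)$ & $d^{\rho n/b}(K)+1$ & not claimed\\
\sko{} iterations & $\frac\rho\lambda\frac nk$ & $\frac\rho\lambda\frac nb$ & Theorem~\ref{thm:lower}\\
\asko{} iterations & $\sqrt{\frac\rho\lambda}\frac nk+\frac\rho\lambda\sqrt{\frac nk}$ & $\frac nb+\sqrt{\frac\rho\lambda\frac nb}$ & Theorem~\ref{thm:lower}\\ \hline
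\end{tabular}
\caption{Requirements and iterations per digit, up to constants, when $k\gtrsim d^\lambda(K)$. \sko{} is \asko{} without momentum, $d_b=d^\rho(\lfloor K\rfloor_b)$, and $\delta$ is a failure probability.}
\label{tab:rates}
\end{table}

The analysis also covers blocks that are smaller than $d^\lambda(K)$.
Define the normalized spectral tails
\[
T_j:=\frac1{n\lambda}\sum_{i>j}\lambda_i(K).
\]
Table~\ref{tab:time} compares the resulting cost with that of other block coordinate solvers.
The choice $j=n$ recovers the condition factor $1+\sqrt{T_k}$ of CD++ without storing the matrix, and smaller values of $j$ can improve on it polynomially.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
Method & Time & Memory\\ \hline
\sko{}, first-moment bound of \citet{rathore2024} & $(n^2+nk^2)(1+T_k)$ & $n+k^2$\\
SC-RCD \citep{lok2025} & $(n^2+nk^2)(1+T_k)$ & $nk$\\
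CD++ \citep{dnry2025} & $nk^2+n^2(1+\sqrt{T_k})$ & $n^2$\\
Corollary~\ref{cor:time}, any $j\in[k,n]$ & $(n^2+nk^2)\big(1+\sqrt{jT_k/n}+T_j\big)$ & $n+k^2$\\ \hline
\end{tabular}
\caption{Cost of solving \eqref{eq:krr} with blocks of size $\bigOt(k)$, up to logarithmic factors, for $k\le n/2$ and $\lambda_{\min}(K)\le\lambda$.}
\label{tab:time}
\end{table}

\subsection{Contributions}
\begin{enumerate}
\item We prove \eqref{eq:new} for every psd matrix, with momentum parameters that are explicit functions of $n,b,\rho,\lambda$, and we extend the bound to smaller blocks (Theorem~\ref{thm:main}).
\item We prove matching lower bounds for the rate (Theorem~\ref{thm:lower}) and the blocksize (Proposition~\ref{prop:block}).
\item We obtain the last row of Table~\ref{tab:time} with no incoherence assumption (Corollary~\ref{cor:time}). The cost of computing the sampling probabilities is included.
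\end{enumerate}

\subsection{Our Techniques}

\textbf{Technical Contribution 1:} \textit{Weighted moments of the block inverse.}
A quadratic form in the damped block inverse equals the optimal training loss of a subsampled ridge regression problem.
We use this identity to compare the block inverse with a resolvent of $K$, in expectation, from both sides, and against random weights (Lemma~\ref{lem:weighted}).
A bad event then costs a constant factor instead of an additive error, so constant failure probabilities are enough.
This removes logarithms from the blocksize and the rank, and no determinantal point process (DPP) is needed.

\textbf{Technical Contribution 2:} \textit{A regularized second moment.}
The usual accelerated rate is $\sqrt{\mu/\nu}$, where $\mu$ and $\nu$ are first- and second-moment parameters of the random step.
For blocks of size $b$ one always has $\nu\gtrsim n/b$, so this formula cannot give \eqref{eq:new}.
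We reweight the Lyapunov function so that a regularized parameter $\nu_\tau$ takes the place of $\nu$ (Lemma~\ref{lem:accel}).
We then bound $\nu_\tau$ for the \nys{} step in terms of an effective dimension of $K$ (Proposition~\ref{prop:second}).

\subsection{Roadmap}
Section~\ref{sec:alg} specifies the algorithm and Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:key} reduces convergence to two moment bounds, which are proved in Section~\ref{sec:moments}.
Section~\ref{sec:main} contains the main theorem and Section~\ref{sec:lower} the lower bounds.
The remaining proofs are in Appendix~\ref{app}.

\subsection{Notation}
For $s>0$ we write $K_s=K+sI$.
The ridge leverage scores are $\ell_i^s=(KK_s^{-1})_{ii}$, and they sum to $d^s(K)$.
Eigenvalues are listed in decreasing order, and $\lfloor K\rfloor_b$ is the best rank-$b$ approximation of $K$.
For $\B\subseteq[n]$, the matrix $I_\B$ consists of the rows of the identity indexed by $\B$, and $A_{\B\B}=I_\B AI_\B^T$.
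We use $\preceq$ for the Loewner order, $\|x\|_A^2=x^TAx$, and $\|\cdot\|$ for the Euclidean and spectral norms.
Logarithms are natural and arithmetic is exact.
Constants are not optimized.

\section{Algorithms}\label{sec:alg}

\subsection{\asko{}}
Fix an integer blocksize $b\le n$ and a damping $\rho\ge\lambda$, and define the \emph{effective ridge}
\[
\gamma:=\rho n/b .
\]
A block contains each index $i$ independently with probability $p_i$.
Throughout the paper,
\begin{equation}\label{eq:p}
b/n\le p_i\le1,\qquad \sum_ip_i\le3b,\qquad D:=\diag(p).
\end{equation}
Unless stated otherwise, the damping matrix is $R=\gamma D$, which we call \emph{matched damping}.
We also consider the \emph{scalar damping} $R=\rho I$ of \citet{rathore2024}.
Both satisfy $\lambda I\preceq\rho I\preceq R\preceq\gamma D$, and they coincide for uniform sampling $p_i=b/n$.

\begin{algorithm}[h]
\caption{\asko{}}\label{alg}
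\begin{algorithmic}
\Require probabilities $p$, damping matrix $R$, rank $r$, parameters $0<\hat\mu\le\hat\nu$, initial point $w_0$
\State $\theta\gets\sqrt{\hat\mu/\hat\nu}$, \quad $v_0\gets w_0$
\For{$t=0,1,2,\dots$}
\State Draw a block $\B$ and a standard Gaussian $\Omega_0\in\R^{|\B|\times r}$, and set $\Omega\gets\Rbb^{-1/2}\Omega_0$
\State $\Knys\gets\Kbb\Omega(\Omega^T\Kbb\Omega)^+\Omega^T\Kbb$
\State $\hat L\gets\max\{1,\lambda_{\max}((\Knys+\Rbb)^{-1}(\Kbb+\lambda I))\}$, and choose $\eta\in[1/(2\hat L),1/\hat L]$
\State $\hat H\gets\eta\, I_\B^T(\Knys+\Rbb)^{-1}I_\B$
\State $z_t\gets(w_t+\theta v_t)/(1+\theta)$, \quad $g_t\gets\hat H(K_\lambda z_t-y)$
\State $w_{t+1}\gets z_t-g_t$, \quad $v_{t+1}\gets(1-\theta)v_t+\theta z_t-g_t/(\theta\hat\nu)$
\EndFor
\end{algorithmic}
\end{algorithm}

\sko{} is the iteration $w_{t+1}=w_t-\hat H(K_\lambda w_t-y)$.
An empty block gives $\hat H=0$, and if $r\ge|\B|$ we simply have $\Knys=\Kbb$.
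The stepsize is chosen by a fixed rule that depends only on $(\B,\Omega_0)$, so the matrices $\hat H$ are i.i.d.\ across iterations.
\citet{rathore2024} analyze $\eta=1/\hat L$; the factor of two lets us estimate $\hat L$ instead of computing it.

Our configuration differs from that of their theorem in four ways.\footnote{The pseudocode of \citet{rathore2024} forms $z_{t+1}$ from $v_t$. We use $v_{t+1}$, as in the scheme of \citet{gower2018} on which their proof rests.}
Indices are included independently, using scores of $K$, instead of being drawn with replacement using scores of $K_\lambda$.
The test matrix is Gaussian, as in their implementation.
For non-uniform sampling, the damping and the test matrix are rescaled by $p$.
Finally, $\hat\mu$ and $\hat\nu$ are set by formulas and are not the exact moments of the step.

\subsection{Sampling Probabilities}

\begin{definition}[Adapted probabilities]
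For $s>0$ and $k\ge\max\{1,d^s(K)\}$, a vector $p$ satisfying \eqref{eq:p} is \emph{$(s,k)$-adapted} if $p_i\ge\min\{1,\,b\ell_i^s/k\}$ for all $i$.
\end{definition}

Given overestimates $\tilde\ell_i\ge\ell_i^s$ with sum at most $k$, we may take $p_i=\min\{1,b\max\{1/n,\tilde\ell_i/k\}\}$.
The bound $3b$ in \eqref{eq:p} leaves room for a second family of scores inside the maximum.
Uniform sampling is $(s,k)$-adapted for $k=\max\{1,n\max_i\ell_i^s\}$.
The scores decrease in $s$ and satisfy $\ell_i^{s/2}\le2\ell_i^s$.
Hence an $(s,k)$-adapted vector is also $(s/2,2k)$-adapted, and it is $(s',k)$-adapted for every $s'\ge s$.

\section{Related Work}\label{sec:related}

\subsection{Sketch-and-Project for Full KRR}
Sketch-and-project is due to \citet{gower2015}, and its accelerated form was analyzed by \citet{tu2017} and \citet{gower2018}.
Under DPP sampling the expected block inverse is exactly a resolvent \citep{mutny2020}; \citet{lejeune2024} give an asymptotic analogue for dense sketches.
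\citet{dy2024} and \citet{dlnr2024} transfer the DPP formula to cheap sketches after a randomized Hadamard transform.
\citet{rathore2024} transfer it to leverage score sampling, and \citet{rathore2025} study convergence along the leading eigenfunctions.

The closest accelerated result is CD++ \citep{dnry2025}.
That paper introduced the use of damping to bound $\nu$, and we use its argument in Proposition~\ref{prop:second}(a).
\citet{lok2025} avoid the Hadamard transform by storing an $n\times\bigOt(k)$ factor, but their method is not accelerated.
When memory is unrestricted, the recursive preconditioner of \citet{ds2025} runs in time $\bigOt(n^2+k^\omega)$, with $\omega$ the matrix multiplication exponent, under weaker tail conditions than those in Table~\ref{tab:time}.
It stores a chain of large sketches of the matrix.
We do not improve on its time bound.

\subsection{Momentum and Sampling Tools}
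\citet{jain2018} analyze accelerated stochastic gradient descent for least squares.
Under a fourth-moment assumption on the data, \citet{li2023} show that its momentum can be tuned to a spectral cutoff in place of the dimension.
Lemma~\ref{lem:accel} captures a similar effect, through a modification of the Lyapunov function of \citet{gower2018}.
\citet{garg2026} control the variance of momentum methods by mini-batching instead.

Spectral approximation by ridge leverage score sampling is well established \citep{alaoui2015,cohen2017,musco2017}.
Lemma~\ref{lem:conc} is a version of it, proved by the methods of \citet{tropp2012} and \citet{minsker2017}.
The expansion in Lemma~\ref{lem:weighted} is familiar from sketched least squares \citep{drineas2011}.
To compute scores we combine random projections \citep{spielman2011} with a decreasing sequence of ridges \citep{kapralov2014,rudi2018}.

\section{Key Quantities in the Analysis of \asko{}}\label{sec:key}

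\subsection{The \nys{} Projector and the Exact Block Inverse}
Following \citet{rathore2024}, we call $\hat\Pi:=K_\lambda^{1/2}\hat HK_\lambda^{1/2}$ the \nys{} projector.
We write $\bar\Pi=\E\hat\Pi$ and $\bar H=\E\hat H$.
We also need the exact damped block inverse and the sampling weights,
\[
H:=I_\B^T(\Kbb+\gamma D_{\B\B})^{-1}I_\B,\qquad \Xi:=\diag(\xi_i),\qquad \xi_i:=\mathbf 1\{i\in\B\}/p_i .
\]

\begin{lemma}\label{lem:det}
For either damping, $0\preceq\hat\Pi\preceq I$ and $\hat H\preceq I/\rho$.
If $\Kbb-\Knys\preceq\Rbb$, then $\hat H\succeq H/4$.
For matched damping, $\hat H\preceq\Xi/\gamma$ and $\hat H\preceq2H$.
\end{lemma}

\begin{proof}
The first claim follows from $\eta\le1/\hat L$.
Since $\eta\le1$, we have $\hat H\preceq I_\B^T\Rbb^{-1}I_\B$.
The right side is at most $I/\rho$, and it equals $\Xi/\gamma$ for matched damping.
If $\Kbb-\Knys\preceq\Rbb$, then $\Kbb+\lambda I\preceq2(\Knys+\Rbb)$, so $\eta\ge1/4$.
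Together with $\Knys+\Rbb\preceq\Kbb+\gamma D_{\B\B}$, this gives $\hat H\succeq H/4$.
The last claim follows from $\Kbb+\Rbb\preceq(\hat L+1)(\Knys+\Rbb)\preceq2\hat L(\Knys+\Rbb)$.
\end{proof}

\subsection{One-Step Analysis of \asko{}}
For \sko{}, the error $K_\lambda^{1/2}(w_t-\ws)$ is multiplied by $I-\hat\Pi$ in each step.
As $(I-\hat\Pi)^2\preceq I-\hat\Pi$,
\begin{equation}\label{eq:sko}
\E\|w_t-\ws\|_{K_\lambda}^2\le(1-\lambda_{\min}(\bar\Pi))^t\|w_0-\ws\|_{K_\lambda}^2 .
\end{equation}
With momentum, a second moment enters.

\begin{definition}[Regularized second moment]
Suppose $\bar\Pi\succ0$. For $\tau\ge0$, let $\nu_\tau$ be the smallest number such that
$\E[\hat\Pi(\bar\Pi+\tau I)^{-1}\hat\Pi]\preceq\nu_\tau\bar\Pi$.
\end{definition}

Since $\bar\Pi+c\tau I\succeq c(\bar\Pi+\tau I)$ for $c\in(0,1]$, we have
\begin{equation}\label{eq:scale}
\nu_{c\tau}\le\nu_\tau/c .
\end{equation}
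Earlier analyses use $\nu_0$, which is never small.
Indeed, $Q=\bar\Pi^{-1/2}\hat\Pi\bar\Pi^{-1/2}$ has mean $I$ and rank at most $|\B|$.
Cauchy--Schwarz gives $n^2=(\E\Tr Q)^2\le\E|\B|\cdot\E\Tr Q^2\le3bn\nu_0$, so
\begin{equation}\label{eq:barrier}
\nu_0\ge n/(3b).
\end{equation}
The next lemma allows us to regularize at the scale of the rate itself.

\begin{lemma}[Acceleration]\label{lem:accel}
Suppose that $\bar\Pi\succeq2\hat\mu I$ and that $\hat\nu\ge\nu_\tau$ for some $\tau\in[0,\theta/4]$.
Then Algorithm~\ref{alg} satisfies
\[
\E\|w_t-\ws\|_{K_\lambda}^2\le\frac32\Big(1+\frac{\tau}{2\hat\mu}\Big)(1-\theta)^t\|w_0-\ws\|_{K_\lambda}^2 .
\]
\end{lemma}

\begin{proof}
Let $w,v,z$ be the images of $w_t,v_t,z_t$ under $x\mapsto K_\lambda^{1/2}(x-\ws)$.
The update becomes
\[
w^+=z-\hat\Pi z,\qquad v^+=u-\frac{\hat\Pi z}{\theta\hat\nu},\qquad u:=(1-\theta)v+\theta z .
\]
Define
\[
G=(\bar\Pi+\tau I)^{-1},\qquad W=\bar\Pi G,\qquad \Phi=\|w\|_W^2+\hat\mu\|v\|_G^2 .
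\]
The matrices $G,W,\bar\Pi$ commute.
The assumption $\bar\Pi\succeq2\hat\mu I$ gives
\begin{equation}\label{eq:W}
\hat\mu G\preceq W/2,\qquad (1+\tau/(2\hat\mu))^{-1}I\preceq W\preceq I .
\end{equation}
Take expectations over the current step.
From $\hat\Pi W\hat\Pi\preceq\hat\Pi$ we get
\[
\E\|w^+\|_W^2\le\|z\|_W^2-2z^TW\bar\Pi z+z^T\bar\Pi z .
\]
From $\hat\mu=\theta^2\hat\nu$ and $\E[\hat\Pi G\hat\Pi]\preceq\hat\nu\bar\Pi$ we get
\[
\hat\mu\,\E\|v^+\|_G^2\le\hat\mu\|u\|_G^2-2\theta u^TWz+z^T\bar\Pi z .
\]
By convexity and \eqref{eq:W}, $\hat\mu\|u\|_G^2\le(1-\theta)\hat\mu\|v\|_G^2+\frac\theta2\|z\|_W^2$.
Moreover, $\theta v=(1+\theta)z-w$ implies $\theta u=z-(1-\theta)w$, and hence
\[
-2\theta u^TWz\le(1-\theta)\|w\|_W^2-(1+\theta)\|z\|_W^2 .
\]
Adding these bounds,
\[
\E\Phi^+\le(1-\theta)\Phi-2z^TW\Big(\bar\Pi+\frac\theta4I\Big)z+2z^T\bar\Pi z\le(1-\theta)\Phi,
\]
because $W(\bar\Pi+\tau I)=\bar\Pi$ and $\tau\le\theta/4$.
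Initially $v=w$, so $\Phi\le\frac32\|w\|^2$.
Iterating and using the lower bound on $W$ in \eqref{eq:W} completes the proof.
\end{proof}

\section{Moment Analysis of the \nys{} Projector}\label{sec:moments}

Lemma~\ref{lem:accel} calls for a lower bound on $\bar\Pi$ and an upper bound on $\nu_\tau$.
After two preliminary estimates, we derive both from a single identity.

\subsection{Leverage Score Sampling and the \nys{} Approximation}
The following two lemmas use standard tools and are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:conc}
Let $p$ be $(s,k)$-adapted, and set $L=KK_s^{-1}$ and $S=L^{1/2}\Xi L^{1/2}$.
\begin{enumerate}
\item[(a)] If $b\ge8k$, then $\Pr(\lambda_{\max}(L-S)>1/2)\le2ke^{-b/(8k)}$.
\item[(b)] For every $b$, we have $\E\|S\|\le2+\frac kb\log(1+2b)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:nys}
Let $M$ be psd with $d^1(M)\le h$, where $h\ge1$.
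Its Gaussian \nys{} approximation $\hat M$ with $r\ge2600h$ columns satisfies $M-\hat M\preceq I$ with probability at least $3/4$.
\end{lemma}

In Algorithm~\ref{alg}, the matrix $\Rbb^{-1/2}\Knys\Rbb^{-1/2}$ is the Gaussian \nys{} approximation of
\[
M_\B:=\Rbb^{-1/2}\Kbb\Rbb^{-1/2}.
\]
The rank is therefore governed by $\bar d:=\E\,d^1(M_\B)$.
For matched damping, $d^1(M_\B)=d^\gamma(K^{1/2}\Xi K^{1/2})$ is concave in $\Xi$, and $\E\Xi=I$.
For scalar damping, interlacing gives $\bar d\le\sum_j\Pr(|\B|\ge j)\lambda_j(K)/(\lambda_j(K)+\rho)$, and these probabilities sum to at most $3b$.
Thus
\begin{equation}\label{eq:dbar}
\bar d\le d^\gamma(K)\quad\text{(matched)},\qquad \bar d\le3d^\rho(\lfloor K\rfloor_b)\quad\text{(scalar)}.
\end{equation}

\subsection{Weighted Moments of the Block Inverse}
For a nonnegative function $Y$ of $(\B,\Omega_0)$, let $\underline\E Y$ and $\overline\E Y$ be the smallest and largest of the $n+1$ numbers
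\[
\E Y,\quad \E[Y\mid1\in\B],\quad\dots,\quad\E[Y\mid n\in\B].
\]
Define the event $\mathcal G=\{K^{1/2}\Xi K^{1/2}+\gamma I\succeq K_\gamma/2\}$.

\begin{lemma}[Weighted moments]\label{lem:weighted}
\
\begin{enumerate}
\item[(a)] For every $Y\ge0$, we have $\E[YH]\preceq(\overline\E Y)K_\gamma^{-1}$.
\item[(b)] If $p$ is $(\gamma,k)$-adapted and $\mathcal E\subseteq\mathcal G$, then $\E[\mathbf 1_{\mathcal E}H]\succeq(\underline\E\mathbf 1_{\mathcal E}-2k/b)K_\gamma^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $g\in\R^n$, let $X=K^{1/2}$, and consider the ridge objective
\[
F_\Xi(u)=\|g-Xu\|_\Xi^2+\gamma\|u\|^2 .
\]
The identity $\min_u\{\|a-Au\|^2+\gamma\|u\|^2\}=\gamma a^T(AA^T+\gamma I)^{-1}a$ gives
\[
\min F_\Xi=\gamma g^THg,\qquad F_\star:=\min F_I=\gamma g^TK_\gamma^{-1}g .
\]
Let $u_\star$ minimize $F_I$, and let $f=g-Xu_\star$ be its residual.
Then $F_\star=\|f\|^2+\gamma\|u_\star\|^2$, and
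\[
\E[YF_\Xi(u_\star)]=\sum_if_i^2\,\E[Y\mid i\in\B]+\gamma\|u_\star\|^2\,\E Y .
\]
Consequently,
\begin{equation}\label{eq:sandwich}
(\underline\E Y)F_\star\le\E[YF_\Xi(u_\star)]\le(\overline\E Y)F_\star .
\end{equation}
Part (a) follows because $\min F_\Xi\le F_\Xi(u_\star)$.

For part (b), optimality of $u_\star$ means $Xf=\gamma u_\star$.
Hence $\nabla F_\Xi(u_\star)=-2\zeta$, where $\zeta=X(\Xi-I)f$.
Completing the square, on $\mathcal G$ we have
\[
\min F_\Xi=F_\Xi(u_\star)-\zeta^T(X\Xi X+\gamma I)^{-1}\zeta\ge F_\Xi(u_\star)-2\zeta^TK_\gamma^{-1}\zeta .
\]
The $\xi_i$ are independent with mean one, so
\[
\E[\zeta^TK_\gamma^{-1}\zeta]=\sum_if_i^2\ell_i^\gamma\frac{1-p_i}{p_i}\le\frac kb\|f\|^2\le\frac kbF_\star .
\]
Multiply the lower bound on $\min F_\Xi$ by $\mathbf 1_{\mathcal E}$, take expectations, and apply \eqref{eq:sandwich}.
\end{proof}

\subsection{The First Moment}
Let $C_0=8\cdot2600$.

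\begin{theorem}[The mean step is comparable to a resolvent]\label{thm:first}
Let $p$ be $(\gamma,k)$-adapted, $b\ge8k\log(64k)$, and $r\ge C_0(\bar d+1)$.
For either damping,
\[
\bar H\succeq\frac18K_\gamma^{-1},\qquad\text{and hence}\qquad \bar\Pi\succeq\frac18K_\lambda K_\gamma^{-1}\succeq\frac{\lambda}{8\gamma}I .
\]
For matched damping, $\bar H\preceq2K_\gamma^{-1}$ holds for every rank and every $p$ satisfying \eqref{eq:p}.
\end{theorem}

\begin{proof}
The upper bound follows from $\hat H\preceq2H$ and Lemma~\ref{lem:weighted}(a) with $Y=1$.
For the lower bound, let $\mathcal E=\mathcal G\cap\{\Kbb-\Knys\preceq\Rbb\}$.
We bound three failure probabilities, both unconditionally and given $i\in\B$.

First, conjugating by $K_\gamma^{-1/2}$ shows that $\mathcal G$ is the event $\lambda_{\max}(L-S)\le1/2$ of Lemma~\ref{lem:conc} with $s=\gamma$.
It fails with probability at most $1/32$.
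Adding an index to $\B$ preserves $\mathcal G$, so the same bound holds given $i\in\B$.

Second, interlacing gives $d^1(M_{\B\setminus\{i\}})\le d^1(M_\B)\le d^1(M_{\B\setminus\{i\}})+1$, and $\B\setminus\{i\}$ is independent of the event $i\in\B$.
Thus $\overline\E\,d^1(M_\B)\le\bar d+1$.
By Markov's inequality, $d^1(M_\B)>8(\bar d+1)$ has probability at most $1/8$ under each of the $n+1$ laws.

Third, for any fixed block with $d^1(M_\B)\le8(\bar d+1)$, Lemma~\ref{lem:nys} shows that $\Kbb-\Knys\preceq\Rbb$ fails with probability at most $1/4$.

Altogether $\underline\E\mathbf 1_{\mathcal E}\ge19/32$.
Since $b/k\ge8\log64>32$, Lemma~\ref{lem:weighted}(b) yields $\E[\mathbf 1_{\mathcal E}H]\succeq K_\gamma^{-1}/2$.
Finally, $\hat H\succeq\mathbf 1_{\mathcal E}H/4$ by Lemma~\ref{lem:det}.
The last inequality in the statement uses $\lambda\le\gamma$.
\end{proof}

\subsection{The Regularized Second Moment}

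\begin{proposition}\label{prop:second}
Assume the hypotheses of Theorem~\ref{thm:first}.
\begin{enumerate}
\item[(a)] For either damping, $\nu_0\le16n/b$.
\item[(b)] For matched damping, if $p$ is also $(\sigma,m)$-adapted, then
\[
\nu_{\sigma/(8\gamma)}\le\frac{264}b\Big(b+m\log b+\frac{n\lambda}\sigma\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $N_\tau=K_\lambda^{1/2}(\bar\Pi+\tau I)^{-1}K_\lambda^{1/2}$.
Then $\nu_\tau$ is the smallest $\nu$ with $\E[\hat HN_\tau\hat H]\preceq\nu\bar H$.
For any psd $A$,
\begin{equation}\label{eq:HAH}
\hat HA\hat H\preceq\|A^{1/2}\hat HA^{1/2}\|\,\hat H .
\end{equation}
With Lemma~\ref{lem:det}, this gives $\hat HK\hat H\preceq\hat H$ and $\hat H^2\preceq\hat H/\rho$.
Part (a) follows from $N_0=\bar H^{-1}\preceq8(K+\gamma I)$ and $\gamma/\rho=n/b\ge1$.

For part (b), set $\tau=\sigma/(8\gamma)$ and $L=KK_\sigma^{-1}$.
By Theorem~\ref{thm:first} and $I/\gamma\succeq K_\gamma^{-1}$, we have $\bar\Pi+\tau I\succeq\frac18K_{\lambda+\sigma}K_\gamma^{-1}$.
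Inverting, and then comparing functions of $K$ eigenvalue by eigenvalue,
\begin{equation}\label{eq:N}
N_\tau\preceq8K_\gamma K_\lambda K_{\lambda+\sigma}^{-1}\preceq8\Big(K+\frac{\gamma\lambda}\sigma I+\gamma L\Big).
\end{equation}
The first two terms in parentheses contribute at most $(1+n\lambda/(b\sigma))\bar H$.

For the third term, let $Z=\|L^{1/2}\Xi L^{1/2}\|$.
By \eqref{eq:HAH} and Lemma~\ref{lem:det}, $\gamma\hat HL\hat H\preceq Z\hat H\preceq2ZH$.
Conditioning on $i\in\B$ has no effect if $p_i=1$.
Otherwise it increases $\E Z$ by at most $\ell_i^\sigma/p_i\le m/b$.
Lemma~\ref{lem:conc}(b) and $b>32$ therefore give
\[
\overline\E Z\le2+\frac mb\big(1+\log(1+2b)\big)\le2+\frac{2m\log b}b .
\]
By Lemma~\ref{lem:weighted}(a) and Theorem~\ref{thm:first},
\[
\gamma\,\E[\hat HL\hat H]\preceq2(\overline\E Z)K_\gamma^{-1}\preceq32\Big(1+\frac{m\log b}b\Big)\bar H .
\]
Combining these estimates with \eqref{eq:N} gives $\nu_\tau\le8\big(33+32m\log(b)/b+n\lambda/(b\sigma)\big)$, which implies the claim.
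\end{proof}

\section{Convergence of \asko{}}\label{sec:main}

We say that \asko{} is \emph{run at rate $\theta$} if $\hat\mu=\lambda/(16\gamma)$ and $\hat\nu=\hat\mu/\theta^2$.

\begin{theorem}[Convergence of \asko{}]\label{thm:main}
Let $K$ be any psd matrix, $\rho\ge\lambda$, and $\gamma=\rho n/b$.
Use matched damping and $(\gamma,k)$-adapted probabilities, with
\[
b\ge8k\log(64k),\qquad r\ge C_0\,(d^\gamma(K)+1).
\]
\begin{enumerate}
\item \sko{} satisfies
\[
\E\|w_t-\ws\|_{K_\lambda}^2\le\Big(1-\frac{\lambda}{8\rho}\frac bn\Big)^t\|w_0-\ws\|_{K_\lambda}^2 .
\]
\item Suppose that $p$ is $(\lambda,k)$-adapted, or merely $(s,k)$-adapted for $s=\min\{\rho,\sqrt{\lambda\gamma}\}\ge\lambda$.
Then \asko{}, run at rate
\[
\theta=10^{-4}\min\left\{\frac bn,\ \sqrt{\frac\lambda\rho\,\frac bn}\right\},
\]
satisfies
\begin{equation}\label{eq:main}
\E\|w_t-\ws\|_{K_\lambda}^2\le\frac{2\rho}\lambda(1-\theta)^t\|w_0-\ws\|_{K_\lambda}^2 .
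\end{equation}
In particular, the iteration bound \eqref{eq:new} holds.
\item More generally, let $\kappa\ge1$ and suppose that $p$ is $(\rho/\kappa,m)$-adapted, where
\begin{equation}\label{eq:kappa}
\kappa^2\ge\frac\rho\lambda\cdot\frac{b+m\log b}n .
\end{equation}
Then \eqref{eq:main} holds for \asko{} run at rate $\theta=b/(5000\,\kappa n)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}.
Item 2 covers the setting of \citet{rathore2024}, in which $k\ge2d^\lambda(K)$ and $b=\Omega(k\log^3n)$.
In item 3, $\kappa$ is proportional to the number of passes through $K$ per digit, and $m$ may be much larger than $b$.

For uniform sampling, Theorem~\ref{thm:main} already uses scalar damping.
If scalar damping is kept under non-uniform sampling, we prove a weaker bound.
It still removes the second regime of \eqref{eq:old} and replaces $k$ by $b$.

\begin{proposition}[Scalar damping]\label{prop:scalar}
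Let $R=\rho I$, let $p$ be $(\gamma,k)$-adapted, and suppose $b\ge8k\log(64k)$ and $r\ge C_0(3d^\rho(\lfloor K\rfloor_b)+1)$.
Then item 1 of Theorem~\ref{thm:main} holds.
Moreover, \asko{} run at rate $\theta=\frac1{16}\sqrt{\lambda/\rho}\,\frac bn$ satisfies \eqref{eq:main} with $3/2$ in place of $2\rho/\lambda$.
\end{proposition}

\subsection{Two Convergence Regimes}
Consider item 2.
For $\rho\le\lambda n/b$, the rate is of order $b/n$, which is the rate at which coordinates are visited.
Damping then affects only the logarithm in \eqref{eq:new}.
At the end of this range, the required rank is $\bigO(d^{\lambda(n/b)^2}(K)+1)$.

For $\rho\ge\lambda n/b$, the rate is of order $\sqrt{\lambda b/(\rho n)}$, the square root of the rate of \sko{}.
Momentum then gives the same quadratic gain as in deterministic optimization.

The usual formula cannot explain either regime when $\rho\gg\lambda$ and $b\ll n$.
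If $\lambda_{\min}(K)\le\lambda$, the upper bound in Theorem~\ref{thm:first} gives
\begin{equation}\label{eq:muup}
\lambda_{\min}(\bar\Pi)\le4\lambda/\gamma .
\end{equation}
Combined with \eqref{eq:barrier}, this shows $\sqrt{\lambda_{\min}(\bar\Pi)/\nu_0}\le\sqrt{12\lambda/\rho}\;b/n$.

\subsection{When Does \asko{} Run in Nearly Quadratic Time?}
Item 3 uses scores at the ridge $\rho/\kappa$.
Standard algorithms would need about $m^2$ memory to compute them.
We avoid this by using \asko{} itself to compute the scores.

\begin{corollary}[Time and memory]\label{cor:time}
Let $K$ be a psd matrix whose entries can be evaluated in unit time.
Let $1\le k\le j\le n$ be integers, and suppose that constant-factor overestimates of $T_k$ and $T_j$ are given.
With probability at least $1-\delta$, one can compute $w$ with $\|w-\ws\|_{K_\lambda}\le\epsilon\|\ws\|_{K_\lambda}$ in time
\[
\bigOt\Big((n^2+nk^2)\big(1+\sqrt{jT_k/n}+T_j\big)\Big)
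\]
and memory $\bigOt(n+k^2)$.
Here $\bigOt$ hides factors polylogarithmic in $n$, $1/\epsilon$, $1/\delta$ and $2+\Tr(K)/\lambda$.
\end{corollary}

The proof is in Appendix~\ref{app:time}.
As an example, let $\lambda_i(K)=\lambda(d/i)^\beta$ for a fixed $\beta>1$ and $1\le d\le n$.
Then $d^\lambda(K)=\Theta(d)$ and $T_j=\bigO((d/n)^\beta(n/j)^{\beta-1})$.
Put $q=\beta/(\beta-1)$.
The theorem of \citet{rathore2024} requires $k\gtrsim d$.
The earlier bounds in Table~\ref{tab:time} give $\bigOt(1)$ passes once $k\gtrsim n(d/n)^q$.
Taking $j=\max\{k,\lceil n(d/n)^q\rceil\}$, Corollary~\ref{cor:time} needs only
\[
k\gtrsim n(d/n)^{q^2}.
\]
For $\beta=2$ and $k\approx\sqrt n$, we obtain $\bigOt(n^2)$ time and $\bigOt(n)$ memory up to effective dimension $n^{7/8}$.
The other rows of Table~\ref{tab:time} reach $\bigOt(n^2)$ time only up to effective dimension $n^{3/4}$.

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:scalar}}\label{sec:proof}

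\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:dbar} and Theorem~\ref{thm:first}, $\bar\Pi\succeq\frac\lambda{8\gamma}I=2\hat\mu I$.
Item 1 follows from \eqref{eq:sko}.

For item 3, let $\sigma=\rho/\kappa$ and $c=1/5000$, so that $\theta=c\sigma/\gamma$.
By \eqref{eq:kappa} and $\kappa\ge1$, both $b+m\log b$ and $n\lambda/\sigma$ are at most $\kappa^2n\lambda/\rho$.
Proposition~\ref{prop:second}(b) gives
\[
\nu_{\sigma/(8\gamma)}\le528\,\frac{\kappa^2n\lambda}{b\rho}=528\,\frac{\lambda\gamma}{\sigma^2}.
\]
Take $\tau=\theta/4=2c\cdot\sigma/(8\gamma)$.
By \eqref{eq:scale},
\[
\theta^2\nu_\tau\le\frac{c^2\sigma^2}{\gamma^2}\cdot\frac{264\,\lambda\gamma}{c\,\sigma^2}=264\,c\,\frac\lambda\gamma\le\hat\mu .
\]
Hence $\nu_\tau\le\hat\nu$, and Lemma~\ref{lem:accel} applies.
Its prefactor is $\frac32(1+2c\sigma/\lambda)\le2\rho/\lambda$.

For item 2, apply item 3 with $\kappa=2\rho/s$ and $m=2k$.
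The vector $p$ is $(s/2,2k)$-adapted, as required.
Also,
\[
m\log b=2k\log k+2k\log(b/k)\le b/4+2b/e\le b .
\]
Since $s^2\le\lambda\gamma$, we have $\kappa^2\ge4\rho b/(\lambda n)$, so \eqref{eq:kappa} holds.
The resulting rate is $10^{-4}s/\gamma$, which is the stated value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
Again $\bar\Pi\succeq2\hat\mu I$ by \eqref{eq:dbar} and Theorem~\ref{thm:first}, and \eqref{eq:sko} gives the claim for \sko{}.
The stated rate corresponds to $\hat\nu=16n/b$.
Apply Proposition~\ref{prop:second}(a) and Lemma~\ref{lem:accel} with $\tau=0$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we allow any rank and any parameters with $\hat\nu\ge1$ and $0<\hat\mu\le\hat\nu$.
These include all choices made in Section~\ref{sec:main}, as well as the exact moments used by \citet{rathore2024}.

\subsection{The Rate}
The following bound holds for each individual matrix.
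Its hypothesis is satisfied whenever $d^\lambda(K)\le n/2$.

\begin{theorem}\label{thm:lower}
Suppose $\lambda_{\min}(K)\le\lambda$, and use matched damping with any $p$ satisfying \eqref{eq:p}.
There is an initial point for which \asko{} satisfies
\[
\limsup_{t\to\infty}\big(\E\|w_t-\ws\|_{K_\lambda}^2\big)^{1/t}\ge1-4\min\left\{\frac bn,\ \sqrt{\frac\lambda\rho\,\frac bn}\right\}.
\]
For \sko{}, the same holds with right-hand side $1-8\lambda b/(\rho n)$.
\end{theorem}

\begin{proof}
Choose $i$ with $p_i\le3b/n$ and start from $w_0=\ws+e_i$.
Coordinate $i$ does not move until it is sampled, so $\E\|w_t-\ws\|_{K_\lambda}^2\ge\lambda(1-p_i)^t$.
This gives the first term of the minimum.

For the second term, let $x$ be a unit eigenvector of $\bar\Pi$ with eigenvalue $\mu=\lambda_{\min}(\bar\Pi)\in[0,1]$, and start from $K_\lambda^{1/2}(w_0-\ws)=x$.
The mean errors of $w_t$ and $v_t$, multiplied by $K_\lambda^{1/2}$, remain multiples of $x$.
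With $\alpha=\theta/(1+\theta)$ and $h=\theta-\mu/(\theta\hat\nu)$, the two coefficients evolve by the matrix
\[
A=\begin{pmatrix}(1-\mu)(1-\alpha)&(1-\mu)\alpha\\ h(1-\alpha)&1-\theta+h\alpha\end{pmatrix},
\qquad \det(I-A)=\mu\,\frac{\theta+1/\hat\nu}{1+\theta}\in[0,\mu].
\]
We can thus label its eigenvalues $\zeta_1,\zeta_2$ so that $|1-\zeta_1|\le\sqrt\mu$.
The first coefficient $a_t$ satisfies $a_0=1$ and $a_1=1-\mu$.
By the Cayley--Hamilton theorem,
\[
a_{t+1}-\zeta_2a_t=\zeta_1^t(1-\mu-\zeta_2).
\]
If $\zeta_2\ne1-\mu$, then $\limsup|a_t|^{1/t}\ge|\zeta_1|$.
Otherwise $a_t=(1-\mu)^t$.
In both cases $\limsup|a_t|^{1/t}\ge1-\sqrt\mu$.
Jensen's inequality gives $\E\|w_t-\ws\|_{K_\lambda}^2\ge a_t^2$, and \eqref{eq:muup} completes the proof for \asko{}.
For \sko{}, the same initial point gives $a_t=(1-\mu)^t$.
\end{proof}

\subsection{The Blocksize}
Let $k\ge2$ and $n=k^2+1$.
Let the first $k^2$ rows of $Y\in\R^{n\times k}$ consist of $k$ groups, where group $j$ holds $k$ copies of $e_j^T$.
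Let the last row be $\mathbf 1^T$, and set $K=aYY^T$.
This matrix has rank $k$, and $\ell_i^s\le1/k$ for $i<n$.
So for $b\le k^2$, the probabilities $p_i=b/k^2$ for $i<n$ and $p_n=1$ are $(s,k)$-adapted for every $s$.
The next result therefore shows that Theorem~\ref{thm:main} fails for $b=o(k\log k)$.

\begin{proposition}\label{prop:block}
Suppose $p_i\le1/2$ for $i<n$ and $\sum_{i<n}p_i\le\frac14k\log k$.
If $a$ is large enough in terms of $k$ and $\lambda$, there is an initial point with the following property.
With probability at least $1/2$, and for either damping, \asko{} satisfies
\[
\|w_t-\ws\|_{K_\lambda}\ge\tfrac12\|w_0-\ws\|_{K_\lambda}\qquad\text{for all }t\le\tfrac12e^{\sqrt k}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:block}.

\section{Conclusion}
Once the blocksize exceeds the effective dimension by a logarithmic factor, the best rate of \asko{} with matched damping is of order $\min\{b/n,\sqrt{\lambda b/(\rho n)}\}$.
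Heavy damping, and with it a very low \nys{} rank, is thus much cheaper than earlier bounds indicated.
Several questions remain.
We have not shown that item 3 of Theorem~\ref{thm:main} is tight when $m\gg b$.
Our analysis uses a fixed $\rho$, and does not cover the block-dependent default of \citet{rathore2024}.
Finally, our constants are conservative, and we have not tested the new momentum parameters numerically.

\appendix
\section{Proofs Omitted from the Main Text}\label{app}

\subsection{Proof of Lemma~\ref{lem:conc}}
We use the following result of \citet[Lemma 3.4]{tropp2012}: independent symmetric random matrices $A_i$ satisfy
\begin{equation}\label{eq:tropp}
\E\Tr\exp\Big(\sum_iA_i\Big)\le\Tr\exp\Big(\sum_i\log\E e^{A_i}\Big).
\end{equation}
Recall also that $\Tr\exp$ is monotone in the Loewner order.
Put $h=b/k$, $\ell_i=\ell_i^s$ and $L_i=L^{1/2}e_ie_i^TL^{1/2}$.
Then $L_i$ has rank at most one and trace $\ell_i$, and $L=\sum_iL_i$, $S=\sum_i\xi_iL_i$.
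If $p_i<1$, then $\ell_i/p_i\le1/h$.
Since $0\preceq L\preceq I$ and $\Tr L\le k$, convexity gives
\begin{equation}\label{eq:convex}
\Tr(e^{cL}-I)\le k(e^c-1)\qquad(c\ge0).
\end{equation}

(a) Let $t=h/2$. For $p_i<1$,
\[
\log\E e^{t(1-\xi_i)\ell_i}\le p_i\Big(e^{-t\ell_i/p_i}-1+\frac{t\ell_i}{p_i}\Big)\le\frac{t^2\ell_i^2}{2p_i}\le\frac h8\ell_i .
\]
For $p_i=1$ the left side is zero.
Thus $\log\E e^{t(1-\xi_i)L_i}\preceq\frac h8L_i$.
Let $\psi(x)=e^x-1-x\ge0$.
From $\E S=L$, \eqref{eq:tropp} and \eqref{eq:convex}, we obtain $\E\Tr\psi(t(L-S))\le ke^{h/8}$.
If $\lambda_{\max}(L-S)>1/2$, this trace is at least $\psi(h/4)\ge e^{h/4}/2$, as $h\ge8$.
Markov's inequality gives the claim.

(b) For $p_i<1$ we have $\log\E e^{h\xi_i\ell_i}\le p_i(e^{h\ell_i/p_i}-1)\le2h\ell_i$.
For $p_i=1$ the left side equals $h\ell_i$.
Since $S\succeq0$, \eqref{eq:tropp} and \eqref{eq:convex} give
\[
\E e^{h\|S\|}\le1+\E\Tr(e^{hS}-I)\le1+k(e^{2h}-1)\le e^{2h}(1+2hk).
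\]
Apply Jensen's inequality and use $hk=b$. \qed

\subsection{Proof of Lemma~\ref{lem:nys}}
We have $M-\hat M=M^{1/2}(I-P)M^{1/2}$, where $P$ projects onto the range of $M^{1/2}\Omega_0$.
Adding columns to $\Omega_0$ can only decrease this matrix.
Let $j=\lceil1296h\rceil$, so that $r\ge2j+1$.
If the dimension of $M$ is less than $2j+1$, then $\hat M=M$ almost surely.
Otherwise we apply \citet[Theorem 10.6]{halko2011} to $M^{1/2}$, with target rank $j$ and oversampling $j+1$.
It states that
\[
\E\|(I-P)M^{1/2}\|\le2\lambda_{j+1}(M)^{1/2}+\frac{e\sqrt{2j+1}}{j+1}\Big(\sum_{i>j}\lambda_i(M)\Big)^{1/2}.
\]
For $i>j$, the bound $d^1(M)\le h$ gives $\lambda_i/(1+\lambda_i)\le h/j\le1/2$, and hence $\lambda_i\le2\lambda_i/(1+\lambda_i)$.
So $\lambda_{j+1}\le2h/j$ and $\sum_{i>j}\lambda_i\le2h$.
It follows that
\[
\E\|M-\hat M\|^{1/2}\le(2\sqrt2+2e)\sqrt{h/j}\le1/4 ,
\]
and Markov's inequality completes the proof. \qed

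\subsection{Proof of Corollary~\ref{cor:time}}\label{app:time}
We use one further known result \citep{musco2017,rudi2018}.
If $d^\gamma(K)\le2k$, then with high probability one can compute overestimates of all $\ell_i^\gamma$, with sum at most $k'=C_1k$ for an absolute constant $C_1\ge2$, in $\bigOt(nk^2)$ time.
These algorithms keep $\bigOt(k)$ landmarks and can evaluate the scores one at a time, so $\bigOt(n+k^2)$ memory suffices.

\emph{Parameters.}
Let $b=\lceil8k'\log(64k')\rceil$.
If $b>n$, a Cholesky factorization meets the claimed bounds, so assume $b\le n$.
Let $T_k,T_j$ denote the given overestimates, and set
\[
\rho=\lambda\max\{1,bT_k/k\},\qquad \kappa=C\log(2k)\big(1+\sqrt{jT_k/n}+T_j\big),\qquad \sigma=\rho/\kappa .
\]
For all $s>0$ and $i\in\{k,j\}$ we have $d^s(K)\le i+n\lambda T_i/s$.
In particular $d^\gamma(K)\le2k$, so we can compute the scores at ridge $\gamma$ and use $r=C_0(2k+1)$.
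Let $C_2=512\cdot33$ and
\[
m(s)=C_2\Big(j+\frac{n\lambda T_j}\sigma+\frac{ns}\sigma\Big).
\]
Call a vector \emph{$s$-good} if it dominates $(\ell_i^\sigma)_i$ and has sum at most $m(s)$.
For $\lambda\le s\le s'\le\rho$,
\[
\frac\rho{s'}\cdot\frac{b+m(s)\log b}n\le\frac\rho\lambda\cdot\frac{b+C_2j\log b}n+C_2\kappa(T_j+1)\log b\le\kappa^2 .
\]
The last step holds for a large absolute constant $C$, because the first summand is $\bigO(\log^2(2k)(1+jT_k/n))$ and $\log b=\bigO(\log(2k))$.
This is condition \eqref{eq:kappa} for the ridge $s'$.
By Theorem~\ref{thm:main} and Markov's inequality, an $s$-good vector therefore lets us solve any system in $K_{s'}$, to high accuracy and with high probability, in $\bigOt(\kappa n/b)$ iterations.

\emph{Cost of a solve.}
An iteration takes $\bigO(n+n|\B|+|\B|^3)$ time and $\bigO(n+|\B|^2)$ memory.
This includes the stepsize.
Indeed, we can conjugate $\Kbb+\lambda I$ by the inverse Cholesky factor of $\Knys+\Rbb$ and reduce the result to tridiagonal form.
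A psd tridiagonal matrix stays psd when its off-diagonal signs are flipped, so its norm lies in $[\Delta,2\Delta]$, where $\Delta$ is its largest diagonal entry.
Thus $\eta=1/\max\{1,2\Delta\}$ is admissible.
By a Chernoff bound, all blocks have size $\bigOt(b)$ with high probability.
One solve thus costs $\bigOt((n^2+nk^2)\kappa)$ time and $\bigOt(n+k^2)$ memory.
It remains to find a $\lambda$-good vector with $\bigOt(1)$ solves.

\emph{Computing the scores.}
Let $s_l=4^{-l}\sigma$.
The all-ones vector is $s_0$-good.
Given an $s_J$-good vector with $s_J>\lambda$, we construct an $s_{J+1}$-good vector.
After $\bigOt(1)$ rounds we have $s_J\le\lambda$, and the current vector is then $\lambda$-good.

Consider
\[
f(x)=\sum_{l=0}^J2^{-l}\frac x{x+4^{-l}},\qquad F=f(K/\sigma)=\sum_{l=0}^J2^{-l}\big(I-s_lK_{s_l}^{-1}\big).
\]
The $l$th term of $f$ is at most $\min\{2^{-l},2^lx\}$, so $f(x)\le\min\{2,4\sqrt x\}$.
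If $x\ge4^{-J}$, the first term with $4^{-l}\le x$ shows that $f(x)^2\ge\min\{1,x\}/16$.
Hence, for all $x\ge0$,
\[
\frac x{1+x}\le16f(x)^2+4^{-J},\qquad f(x)^2\le\frac{32x}{1+x}.
\]
Applying these inequalities to $K/\sigma$ yields
\[
\ell_i^\sigma\le16\|Fe_i\|^2+s_J/\sigma,\qquad\sum_i\|Fe_i\|^2\le32\,d^\sigma(K).
\]
Draw $\bigOt(1)$ standard Gaussian vectors $g$, and let $a_i$ be the root mean square of the numbers $(Fg)_i$.
By the chi-squared tail bound, $\frac12\|Fe_i\|\le a_i\le2\|Fe_i\|$ for all $i$ with high probability.

Each product $Fg$ requires $J+1$ solves with ridges in $[s_J,\rho]$, which the $s_J$-good vector provides.
A solve with relative error $\epsilon'$ in the $K_{s_l}$-norm determines $s_lK_{s_l}^{-1}g$ to Euclidean error $\epsilon'\|g\|$.
Inverse-polynomial accuracy therefore gives numbers $\tilde a_i$ with $|\tilde a_i-a_i|\le1/n$.
Set $\tilde\ell_i=64(\tilde a_i+1/n)^2+s_J/\sigma$.
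Then $\tilde\ell_i\ge\ell_i^\sigma$, and
\[
\sum_i\tilde\ell_i\le512\big(32\,d^\sigma(K)+1\big)+4ns_{J+1}/\sigma\le m(s_{J+1}).
\]
So $\tilde\ell$ is $s_{J+1}$-good.
A union bound over the $\bigOt(1)$ randomized subroutines completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:block}}\label{app:block}
Let $q_j$ be the sum of the $p_i$ over group $j$.
Since $p_i\le1/2$, a block misses group $j$ with probability at least $e^{-2q_j}$.
By independence and Jensen's inequality, it meets every group with probability at most
$\exp(-\sum_je^{-2q_j})\le e^{-\sqrt k}$.
So with probability at least $1/2$, each of the first $\lfloor e^{\sqrt k}/2\rfloor$ blocks misses some group.
We work on this event.

Let $u=e_n-\frac1k\sum_{i<n}e_i$ and $w_0=\ws+u$.
Then $Y^Tu=0$, so $\|u\|_{K_\lambda}=\sqrt\lambda\|u\|$.
If $\B$ misses group $j$, then $u$ and $Yc$ agree on $\B$, where $c=2e_j-\frac1k\mathbf 1$ has norm at most $2$.
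Every vector $g$ supported on $\B$ therefore satisfies
\begin{equation}\label{eq:small}
|u^Tg|=|c^TY^Tg|\le2a^{-1/2}\|g\|_{K_\lambda}.
\end{equation}
In terms of $m_t=z_t-w_t$, Algorithm~\ref{alg} reads
\[
w_{t+1}=w_t+m_t-g_t,\qquad m_{t+1}=\frac{1-\theta}{1+\theta}m_t-\frac{1/\hat\nu-\theta}{1+\theta}g_t,\qquad m_0=0 .
\]
Both fractions have absolute value at most one.
Hence $w_t-w_0$ is a combination of $g_0,\dots,g_{t-1}$ with coefficients of absolute value at most $t$.
Since $0\preceq\hat\Pi\preceq I$, the quantity $\|w_t-\ws\|_{K_\lambda}+\|m_t\|_{K_\lambda}$ bounds $\|g_t\|_{K_\lambda}$ and at most triples in each step.
By \eqref{eq:small},
\[
|u^T(w_t-w_0)|\le2t^23^t\sqrt{\lambda/a}\,\|u\| .
\]
For large $a$, this is at most $\|u\|^2/2$ for all $t\le e^{\sqrt k}/2$.
Then $\|w_t-\ws\|_{K_\lambda}\ge\sqrt\lambda\,u^T(w_t-\ws)/\|u\|\ge\frac12\|u\|_{K_\lambda}$. \qed

\end{document}
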